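# A SHORT PROOF OF THE MATCH LOSS BOUND VIA THE GAUSSIAN DENSITY AT THE ORIGIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the loss bound stated by Crammer and Lee for their online sequence learning algorithm MATCH. The proof rests on one observation: an update never lowers the density at the origin of a suitably scaled Gaussian collection of weight vectors. This replaces the quadratic recursion, the determinant lemma and the logarithmic estimate of the usual second order analysis. We obtain the published constants, for arbitrary losses, for the unit-margin update that underlies the original analysis. When the margin is instead a varying loss, as in the original pseudocode, the published inequality is false. The same proof then gives it with a correction factor, whose order we show is necessary.

## 1. INTRODUCTION

Second order online algorithms keep a covariance matrix alongside their weight vector and use it to shape each update. Crammer and Lee [1] applied this approach to phoneme recognition. Their main theorem bounds the cumulative loss of one such algorithm, MATCH, in terms of the hinge loss of any fixed weight vector and a log-determinant. They omit its proof, but state a lemma that adapts the analysis of AROW [2].

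Bounds of this form go back to the second order Perceptron [3]. They have also been derived from mirror descent with changing regularizers [4] and from online least squares [5]. These arguments share a pattern. They compute the one-round change of a quadratic potential, bound it by a matrix-weighted norm of the example, and convert the sum of these norms into a log-determinant by a separate argument.

A different line of work uses Gaussian integrals. Gaussian likelihoods yield worst-case results for regression [6, 7], and Gaussian mixtures of exponential supermartingales yield self-normalized tail bounds [8, 9]. The inequality $\mathrm{E}[e^{X-X^2/2}]\le1$ for symmetric $X$, and one-sided versions of it, are standard in the latter area [8, 10]. A non-increasing mixture potential also drives the Squint algorithm [11].

We borrow these ideas to prove the MATCH bound. The quadratic potential and the log-determinant are the exponent and the normalizing constant of a single Gaussian density, evaluated at zero. We show by symmetry that this value is monotone, so the change in neither part has to be computed. We have not seen this argument used for second order mistake bounds. The steps before and after it follow [2, 3] and are given in full.

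## 2. METHODS

### 2.1. Problem Setting

On round $i=1,\dots,m$ the learner receives an utterance $\vec a_i$, predicts a phoneme sequence $\hat p_i$, and is shown the correct sequence $\vec p_i$. It suffers a loss $\ell_i=\ell(\vec p_i,\hat p_i)$, where $\ell$ is any non-negative function. Let $M=\{i:\ell_i>0\}$.

### 2.2. Model

The learner keeps a mean $w_i\in\mathbb R^D$ and a positive definite matrix $\Sigma_i$. Given a feature map $\phi$, it predicts a sequence maximizing $w_i\cdot\phi(\vec a_i,\vec p)$, with ties broken arbitrarily. Put $\delta_i=\phi(\vec a_i,\vec p_i)-\phi(\vec a_i,\hat p_i)$ and $R=\max_i\|\delta_i\|$. The only property of the prediction that we use is

$$w_i\cdot\delta_i\le0. \tag{1}$$

The hinge loss of $u\in\mathbb R^D$ on round $i$ is $\mathcal L_i(u)=\max\{0,\ell_i-u\cdot\delta_i\}$.

### 2.3. Learning

MATCH has a parameter $C>0$ and starts from $w_1=0$ and $\Sigma_1=I$. Rounds outside $M$ change nothing. On a round $i\in M$ it sets

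$$\chi_i=\delta_i^\top\Sigma_i\delta_i,\qquad c_i=2C+C^2\chi_i,\qquad \beta_i=\frac{(1+C\chi_i)^2}{c_i}=\chi_i+\frac1{c_i},$$

and moves toward a target margin $\rho_i>0$:

$$w_{i+1}=w_i+\frac{\rho_i-w_i\cdot\delta_i}{\beta_i}\,\Sigma_i\delta_i,\qquad \Sigma_{i+1}^{-1}=\Sigma_i^{-1}+c_i\delta_i\delta_i^\top. \tag{2}$$

These are equations (7), (9) and (11) of [1], with the margin made explicit. Since $\Sigma_i^{-1}\succeq I$, we have $\chi_i\le R^2$, and so

$$2C\le c_i\le c:=2C+C^2R^2. \tag{3}$$

Theorem 2 of [1] asserts that $\sum_i\ell_i\le B(u)$ for every $u$, where

$$B(u)=\sqrt{\frac{2+CR^2}{4C}}\sqrt{u^\top\Sigma_{m+1}^{-1}u}\,\sqrt{\log\det\Sigma_{m+1}^{-1}}+\Big(1+\frac{CR^2}{2}\Big)\sum_i\mathcal L_i(u).$$

Two choices of margin appear in [1], and we treat them together.

**UNIT:** $\rho_i=1$. This is the update analyzed there. Up to indexing, the first identity of their Lemma 1 is equation (4) below with $\rho_i=1$. It fails for any other margin unless $\delta_i=0$.

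**LOSS:** $\rho_i=\ell_i$. This is the update in their pseudocode. It coincides with UNIT for the zero-one loss.

As in their Lemma 1, the matrices are full. The diagonal approximation used in their experiments is discussed in Section 4.

## 3. ANALYSIS

We first put the update of the mean in additive form. By (2), $\Sigma_{i+1}^{-1}\Sigma_i\delta_i=(1+c_i\chi_i)\delta_i=c_i\beta_i\delta_i$. Hence, for $i\in M$,

$$\begin{aligned}\Sigma_{i+1}^{-1}w_{i+1}&=\Sigma_i^{-1}w_i+c_i(w_i\cdot\delta_i)\delta_i+c_i(\rho_i-w_i\cdot\delta_i)\delta_i\\&=\Sigma_i^{-1}w_i+c_i\rho_i\delta_i.\end{aligned} \tag{4}$$

Let $\rho>0$ be an upper bound on the margins, put $\tau=c\rho^2$, and let $q_i$ be the density of the Gaussian $\mathcal N(w_i,\tau\Sigma_i)$.

**Lemma 1** *The sequence $q_i(0)$ is non-decreasing. Consequently,*

$$w_{m+1}^\top\Sigma_{m+1}^{-1}w_{m+1}\le\tau\log\det\Sigma_{m+1}^{-1}. \tag{5}$$

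**Proof:** Fix $i\in M$. Up to a constant factor, $q_i(z)$ equals $\exp\big((z^\top\Sigma_i^{-1}w_i-\frac12z^\top\Sigma_i^{-1}z)/\tau\big)$. So (2) and (4) say that

$$q_{i+1}(z)=\frac{q_i(z)\,g(z)}{\mathrm E[g(W)]},\qquad g(z)=\exp\Big(\frac{c_i\rho_i}{\tau}\,z\cdot\delta_i-\frac{c_i}{2\tau}(z\cdot\delta_i)^2\Big),$$

where $W$ has density $q_i$. As $g(0)=1$, it suffices to show $\mathrm E[g(W)]\le1$.

Put $X=(c_i\rho_i/\tau)\,W\cdot\delta_i$. Using $c_i\rho_i^2\le\tau$ and then $\cosh x\le e^{x^2/2}$,

$$g(W)\le e^{X-X^2/2}\le\frac{e^X}{\cosh X}=1+\tanh X.$$

The variable $X$ is symmetric about its mean, which is at most zero by (1). Since $\tanh$ is increasing and odd, $\mathrm E[\tanh X]\le\mathrm E[\tanh(X-\mathrm EX)]=0$, as required.

Finally, (5) is the logarithm of

$$1\le\frac{q_{m+1}(0)}{q_1(0)}=\sqrt{\det\Sigma_{m+1}^{-1}}\;\exp\Big(-\frac{w_{m+1}^\top\Sigma_{m+1}^{-1}w_{m+1}}{2\tau}\Big).\qquad\blacksquare$$

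The loss bound follows by the standard Perceptron argument.

**Theorem 2** *For every non-negative loss, all margins $\rho_i\in(0,\rho]$ and every $u\in\mathbb R^D$,*

$$\sum_{i\in M}\frac{\rho_i}{\rho}\,\ell_i\le B(u). \tag{6}$$

*In particular, $\sum_i\ell_i\le B(u)$ whenever the margins are all equal.*

**Proof:** Multiply $\ell_i\le u\cdot\delta_i+\mathcal L_i(u)$ by $c_i\rho_i$ and sum over $M$. By (4), $\sum_{i\in M}c_i\rho_i\delta_i=\Sigma_{m+1}^{-1}w_{m+1}$. Using (3), and then Cauchy–Schwarz with (5),

$$\begin{aligned}2C\sum_{i\in M}\rho_i\ell_i&\le u^\top\Sigma_{m+1}^{-1}w_{m+1}+c\rho\sum_i\mathcal L_i(u)\\&\le\rho\sqrt c\,\sqrt{u^\top\Sigma_{m+1}^{-1}u}\,\sqrt{\log\det\Sigma_{m+1}^{-1}}+c\rho\sum_i\mathcal L_i(u).\end{aligned}$$

Since $c=C(2+CR^2)$, the last expression equals $2C\rho\,B(u)$. $\blacksquare$

Thus the inequality of [1] holds exactly as printed for UNIT with any loss. It also holds for LOSS when the nonzero losses are equal. Together these cover every run on which Lemma 1 of [1] is valid.

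For LOSS in general, take $\rho=\max_i\ell_i$. Then (6) gives

$$\frac{\sum_i\ell_i^2}{\max_i\ell_i}\le B(u),\qquad\text{and hence}\qquad\sum_i\ell_i\le\kappa\,B(u),\quad\kappa=\frac{\max_{i\in M}\ell_i}{\min_{i\in M}\ell_i}. \tag{7}$$

For comparison, the most direct earlier route to (5) that we know is that of [2, 3]. With unit margins it needs three further facts:

1. an exact formula, $c_i-(1-w_i\cdot\delta_i)^2/\beta_i$, for the increment of $w_i^\top\Sigma_i^{-1}w_i$, which is the second identity of Lemma 1 in [1];
2. the rank-one determinant formula $\det\Sigma_{i+1}^{-1}=(1+c_i\chi_i)\det\Sigma_i^{-1}$;
3. a round-by-round comparison of the two increments, using $1-1/x\le\log x$.

The derivations in [4, 5] replace the first item by a regret inequality, and still need the other two to reach a log-determinant. Our proof uses none of the three. It uses the formula for a Gaussian density, its symmetry, and $\cosh x\le e^{x^2/2}$. Its only matrix computation is the linear identity (4).

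## 4. EVALUATION ON TWO EXAMPLES

Two small examples show that the qualifications above come from the statement in [1] and not from our method. The factor $\kappa$ in (7) cannot be removed, and full matrices cannot be replaced by their diagonals.

**Setting:** There are two phonemes, $0$ and $1$. For an utterance with frames $a_t\in\mathbb R^D$ we use the node features $\phi(\vec a,\vec p)=\sum_tp_ta_t$. Ties are broken toward phoneme $0$, the loss counts misclassified frames, and $C=1$. Both examples have $R=1$, so $c=3$.

**Varying margins:** Let $D=1$, fix an integer $K\ge6$, and run LOSS. The first utterance has $K$ frames, each with value $-1/K$ and label $1$. The learner predicts all zeros, so $\ell_1=K$, $\delta_1=-1$ and $c_1=3$. By (4), $\Sigma_2^{-1}w_2=-3K$.

Next come $K^2$ utterances, each a single frame with value $1/K$ and label $1$. While $w_i<0$ the learner errs, with $\ell_i=1$ and $\delta_i=1/K$. By (4), each such error raises $\Sigma_i^{-1}w_i$ by at most $3/K$. The learner therefore errs on all $K^2$ utterances, and

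$$\sum_i\ell_i=K^2+K,\qquad\kappa=K,\qquad\Sigma_{m+1}^{-1}\le1+3+K^2\cdot\frac3{K^2}=7.$$

The competitor $u=K$ has hinge loss $2K$ on the first round and zero afterwards. Hence

$$B(u)\le K\sqrt{\tfrac{21}{4}\log7}+3K<7K\le\sum_i\ell_i.$$

The published inequality is therefore false for LOSS. Moreover $\sum_i\ell_i>(\kappa/7)B(u)$, so the factor in (7) is optimal up to a constant.

**Diagonal matrices:** Let $D=3$, and take one utterance consisting of the single frame $a=(1,1,1)/\sqrt3$ with label $1$. Then $\ell_1=1$, $\delta_1=a$ and $\beta_1=4/3$. The diagonal variant of [1] keeps only the diagonal of $I-\delta_1\delta_1^\top/\beta_1$, which gives $\Sigma_2=\frac34I$. The competitor $u=a$ has no hinge loss, and

$$B(u)^2=\tfrac34\cdot\tfrac43\cdot3\log\tfrac43=3\log\tfrac43<1=\ell_1^2.$$

So the inequality fails for this variant after one round, even with unit margin and unit loss.
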